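# Value Functions and the Lavrentiev Phenomenon for Regular Polynomial Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a one-dimensional variational problem with a vector unknown, whose integrand is a real polynomial, uniformly convex and quadratically coercive in the velocity. Let $V(p,s)$ be its infimum over the arcs of class $W^{1,s}$ with both ends at $(p,0)$, where $p\in[0,1]^k$ and $1\le s\le\infty$. We determine all functions $V$ that arise in this way when the dimension of the state space is not restricted. In particular, the Lavrentiev gap can be any nonnegative upper semicontinuous function of $p$, and the Lavrentiev phenomenon can occur on any $F_\sigma$ subset of the cube. The infimum can also be any nondecreasing function of $s$ which is constant for $s\le2$ and for large $s$.

**Keywords** Variational problem, polynomial integrand, value function, Lavrentiev phenomenon

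**MR(2010) Subject Classification** 49J45, 49N60, 14P10

## 1 Introduction

Let $J$ be a functional on a set $X$, and let $X_0\subset X$ be a class of regular elements. The Lavrentiev phenomenon (LP) is the inequality $\inf_XJ<\inf_{X_0}J$. In the calculus of variations there is a whole scale of classes $X_0$, and each infimum depends on the boundary data. Thus, for the problem
$$J_f(x(\cdot))=\int_0^1f(t,x(t),x'(t))\,dt\to\inf;\qquad x(0)=x(1)=\bar x\in\mathbb R^n,\tag{P}$$
all gaps between Sobolev classes are recorded by the *value function* $V_f(\bar x,s)$. This is the infimum in (P) over $W^{1,s}(0,1;\mathbb R^n)$, $1\le s\le\infty$. The classical Lavrentiev gap is $V_f(\bar x,\infty)-V_f(\bar x,1)$.

We call $f$ a *regular polynomial* if it is a real polynomial in $(t,x,v)$ and, for some constants $a_0>0$ and $a_1$,
$$f_{vv}\ge a_0\,\mathrm{Id},\qquad f\ge a_0|v|^2-a_1\qquad\text{on }[0,1]\times\mathbb R^n\times\mathbb R^n.$$
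For such an integrand and $k\le n$, the function $W(p,s)=V_f((p,0),s)$ on $[0,1]^k\times[1,\infty]$ has three elementary properties:

- **(V1)** $W(p,\cdot)$ is nondecreasing, and it is constant on $[1,2]$ and on $[\bar s,\infty]$ for some $\bar s\in(2,\infty)$ independent of $p$.
- **(V2)** $W(\cdot,1)$ is lower semicontinuous and $W(\cdot,\infty)$ is upper semicontinuous.
- **(V3)** For every real $e$, the set $\{W<e\}$ is of type $F_\sigma$.

We prove that there are no other restrictions. Every real function satisfying (V1)–(V3) arises from a regular polynomial, for some $n$ (Theorem 5.3). Moreover, given $k$, $\bar s$ and bounds for $W$, a single integrand produces all such functions, on parallel cubes of boundary data (Theorem 5.2). Our dimension $n$ is much larger than $k$, and nothing is asserted about a scalar unknown.

LP was discovered by Lavrentiev [1]. Manià [2] found a polynomial example, and Ball and Mizel [3] found regular polynomial ones. Sufficient conditions for the absence of LP are given in [4–6], among many other papers. Hüsseinov [7] obtains such conditions for nonconvex problems by constructing a minimizing sequence that converges uniformly with uniformly bounded derivatives. His paper leads one to ask what the infima can be when there is no such sequence. The results below answer this for regular polynomials. They also show that such a sequence can fail to exist on a whole cube of data on which there is no LP.

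The closest earlier results known to us concern wider classes of integrands. Foss [8] prescribed the dependence of the infimum on the Sobolev exponent, within a certain class of continuous functions, for fixed boundary data. Davie [9] prescribed the singular set of the minimizers, and Gratwick [10] did so without creating LP. In these works the integrand is built from the prescribed object. Here the object has to be stored in finitely many real numbers. Universality of this type is known for algebraic differential equations, in the sense of approximation, from Rubel [11] and from Bournez and Pouly [12]. The use of a very well approximable frequency goes back to Vijayaraghavan [13], and the storage of a sequence in the digits of a parameter is used in [12]. We also use Manià's device of enforcing a constraint through a high power of the velocity.

The mechanism is as follows. An arc can have negative energy only by travelling along a semialgebraic horn. It then carries an almost constant label, which determines its least possible energy. On its way from the vertex it meets a sequence of gates, and at each gate it reads one instruction from the digits of the boundary data. An instruction concerns certain labels only. It either sets a deadline for passing the gate, which affects the integrability of the velocity, or opens a side entrance for Lipschitz arcs.

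Section 2 contains the auxiliary results on coding. The integrand is constructed in Section 3, and its arcs of negative energy are studied in Section 4. The main theorems and their consequences are in Section 5.

## 2 Coding

Fix $k\ge1$ and $\bar s\in(2,\infty)$. Choose an integer $E$ so large that, with $\varepsilon=1/E$,
$$\alpha=1+10\varepsilon<\bar s/(\bar s-1).$$
Then $\alpha<2$ and $E>10$. Put $K=20E$ and $M=2E$. We write $\operatorname{ex}(y)=\exp(2\pi iy)$, componentwise for vectors, and $\mathbf 1=(1,\dots,1)$. The distance from $y\in\mathbb R$ to $\mathbb Z$ is denoted by $\|y\|$, so that $4\|y\|\le|\operatorname{ex}(y)-1|\le2\pi\|y\|$.

Let $n_1$ be a power of $2$, sufficiently large in terms of $k$ and $\varepsilon$, and put
$$n_{j+1}=n_j^7,\qquad\rho_j=n_j^{-K},\qquad\vartheta=\sum_{j\ge1}n_j^{-1}.$$
An *instruction* of rank $j$ is a vector
$$\iota_j=(q_j,r_j,\nu_j)\in[0,1]^{k+1}\times[n_j^{-1},1]^2$$
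with all coordinates in $n_j^{-2}\mathbb Z$. Its *deadline* is $T_j=\nu_j^{2K}\ge\rho_j^2$. It *covers* a point $q$ if $|q-q_j|\le r_j/2$, and it *touches* $q$ if $|q-q_j|<2r_j$. The instruction $(0,1,1/4)$ is called *idle*.

A sequence of instructions is identified with its *code*
$$\bar c=\sum_{j\ge1}n_j^{-5}\iota_j\in[0,1]^{k+3}.$$
This map is injective and continuous in the product topology, so the codes form a compact set $\mathcal C$.

Consider triples $(\sigma,z,w)$ with $\sigma>0$, $z\in[-\sigma,\sigma]$ and $w=(w_0,\dots,w_{k+4})\in\mathbb C^{k+5}$. A triple is *tuned* to the code $\bar c$ if
$$|w-\operatorname{ex}(z(1,\vartheta,\bar c))|\le\sigma^{-8}.$$
It is *at a gate* if
$$z\ge n_1-\tfrac12,\qquad z\ge\sigma/4,\qquad|w_0-1|\le z^{-7},\qquad|w_1-1|\le8z^{-6},\tag{2.1}$$
and *strictly at a gate* if all four inequalities are strict. Its *reading* is
$$(q,r,\nu)=\frac{z^4}{2\pi}\operatorname{Im}(w_2,\dots,w_{k+4}).$$

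**Lemma 2.1** *Let $(\sigma,z,w)$ be tuned to $\bar c\in\mathcal C$.*

a) *If it is at a gate, then for some $j$ we have $|z-n_j|\le n_j^{-7}$ and*
$$5^{-K}\rho_j\le\sigma^{-K}<2\rho_j,\qquad|(q,r,\nu)-\iota_j|\le n_j^{-2},\qquad T_j/2\le\nu^{2K}\le2T_j.$$

b) *If $|z-n_j|\le n_j^{-8}$ and $\sigma\le3n_j$, then it is strictly at a gate.*

*Proof* The $j$th partial sum $\vartheta_j$ of $\vartheta$ has exact denominator $n_j$, and $n_j^{-7}\le\vartheta-\vartheta_j\le2n_j^{-7}$.

a) Let $l$ be the integer nearest to $z$. From (2.1) we get $l\ge n_1$, $|z-l|\le l^{-7}$, and $|\vartheta-i/l|\le4l^{-7}$ for some integer $i$. Choose $j$ with $n_j\le l<n_{j+1}$. Since $i/l\ne\vartheta_{j+1}$, we have $1/(ln_{j+1})\le6l^{-7}$, whence $l\le n_j^2$. Therefore
$$|i/l-\vartheta_j|\le6n_j^{-7}<1/(ln_j),$$
and $i/l=\vartheta_j$. Thus $n_j$ divides $l$ and $n_j^{-7}\le4l^{-7}$, which forces $l=n_j$.

The bounds for $\sigma^{-K}$ follow from $z\le\sigma\le4z$. The terms of $\bar c$ of rank less than $j$ have coordinates in $n_j^{-1}\mathbb Z$. Hence $z\bar c\equiv n_j^{-4}\iota_j+O(n_j^{-7})$ modulo integers, and the reading is $\iota_j+O(n_j^{-3})$. The last assertion follows because $\nu_j\ge n_j^{-1}$.

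b) Here $|w_0-1|=O(n_j^{-8})$ and $|w_1-1|\le2\pi n_j^{-6}+O(n_j^{-8})$. □

The next lemma translates an $F_\sigma$ condition into a countable list of requirements.

**Lemma 2.2** *Let $Y$ be a compact metric space. Let $\mathcal E\subset Y\times[2,\bar s]$ be an $F_\sigma$ set which contains $\{y\}\times[2,s]$ whenever it contains $(y,s)$. Then there is a countable indexed family of quadruples $(D,O,s^-,s^+)$, with $D\subset O\subset Y$, $D$ compact, $O$ open and $2<s^-<s^+$, such that for $y\in Y$ and $2<s\le\bar s$:*

a) *if $(y,s)\notin\mathcal E$, infinitely many members satisfy $y\in D$ and $s^+\le s$;*

b) *if $(y,s)\in\mathcal E$, only finitely many members satisfy $y\in O$ and $s^-<s$.*

*Proof* Write $\mathcal E$ as an increasing union of compact sets $\mathcal E_i$, and put
$$\beta_i(y)=\max\big(\{2\}\cup\{s:(y,s)\in\mathcal E_i\}\big).$$
These functions are upper semicontinuous and nondecreasing in $i$. For $2<s\le\bar s$, we have $(y,s)\in\mathcal E$ if and only if $s\le\beta_i(y)$ for some $i$.

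Choose continuous functions $\beta_{i,l}>\beta_i$ decreasing to $\beta_i$ as $l\to\infty$. The sets $O_{i,l}=\{\beta_l<\beta_{i,l}\}$, $l\ge i$, are open, and $O_{i,i}=Y$. Every point of $O_{i,l}$ has a neighbourhood $O\subset O_{i,l}$ on which
$$\beta_i<s^-<s^+<\beta_{i,l+1}$$
for some constants $s^\pm$. Pass to a countable locally finite refinement of this cover of $O_{i,l}$ by relatively compact open sets, and shrink it to a cover by compact sets $D\subset O$. Our family consists of the resulting quadruples, for all $i\le l$.

Let $(y,s)\notin\mathcal E$ and fix $i$. If $y\in O_{i,l}$ for all $l\ge i$, then $\beta_{i,l+1}(y)<s$ for large $l$. Otherwise $y\in O_{i,l}\setminus O_{i,l+1}$ for some $l$, and $\beta_{i,l+1}(y)\le\beta_{l+1}(y)<s$. So every $i$ supplies a member as in a).

Let $(y,s)\in\mathcal E$, and let $i_0$ be the least index with $s\le\beta_{i_0}(y)$. Members with $i\ge i_0$ and $y\in O$ have $s^->s$. For $i<i_0$ and large $l$ we have $\beta_{i,l}(y)<s\le\beta_l(y)$, so $y\notin O_{i,l}$. Local finiteness gives b). □

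The energy attached to a label will depend on the code, which must in turn be chosen according to that energy. The following lemma removes this circularity.

**Lemma 2.3** *Let $Y$ be a metric space, and let $\Pi:\mathcal C\times[0,1]^{k+1}\to Y$ be continuous. Let $D\subset O\subset Y$, with $D$ compact and $O$ open, and let an admissible value of $\nu_j$ be prescribed for every large $j$. Then any finite initial segment of instructions can be continued by an arbitrarily long string of idle instructions, followed by a finite block with the prescribed $\nu_j$, so that the following holds. For every code $\bar c$ beginning with the longer segment and every $q\in[0,1]^{k+1}$:*

a) *if $\Pi(\bar c,q)\in D$, some instruction of the block covers $q$;*

b) *if some instruction of the block touches $q$, then $\Pi(\bar c,q)\in O$.*

*Proof* Choose $\Delta>0$ such that the $2\Delta$-neighbourhood of $D$ lies in $O$. By uniform continuity, there are a dyadic rational $r\in(0,1]$ and an index $j_0$ such that $\Pi(\bar c,q)$ and $\Pi(c',q')$ are at distance less than $\Delta$ whenever $|q-q'|\le2r$ and the two codes agree up to rank $j_0$. Take a finite $r/2$-net of $[0,1]^{k+1}$ with dyadic coordinates.

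Add idle instructions beyond rank $j_0$, until $r$ and the points of the net are admissible in instructions. Let $c'$ be any code beginning with the segment obtained. Append one instruction $(q',r,\nu_j)$ for each point $q'$ of the net with $\operatorname{dist}(\Pi(c',q'),D)<\Delta$. Both assertions follow from the choice of $r$ and $j_0$. □

## 3 The Integrand

We begin with the state variables
$$p\in\mathbb R^k,\qquad c\in\mathbb R^{k+3},\qquad\rho,m\in\mathbb R,\qquad y\in\mathbb R\times\mathbb C\times\mathbb C^{k+5},\qquad Q.$$
Complex variables are regarded as pairs of real ones. The variable $Q$ is the coefficient vector of a real form $Q(v)$ of degree $M$ in the velocities of $(c,\rho,y)$. The first coordinate of $y$ is denoted by $y_0$, and $\xi=y_0-m$. For $\rho>0$ put
$$\sigma=\rho^{-1/K},\qquad\eta=(\lambda,\zeta,w)=\rho^{-1-\varepsilon}y,\qquad z=\sigma\operatorname{Re}\zeta,\qquad\omega=(1,\vartheta,c),$$
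$$I=(\lambda,a,b),\qquad a=\zeta\operatorname{ex}(-\sigma),\qquad b_i=w_i\operatorname{ex}(-z\omega_i).$$
Note that $\rho^\varepsilon=\sigma^{-20}$. Let $D$ denote differentiation in $(c,\rho,y)$, and define the convex form
$$Q^*(v)=\big(\rho^{1+3\varepsilon}|DI\,v|\big)^M=\rho^2\big(\rho^{1+2\varepsilon}|DI\,v|\big)^M.$$
Although $I$ is transcendental, we have
$$|da|=|d\zeta-2\pi i\,\zeta\,d\sigma|,\qquad|db_l|=|dw_l-2\pi i\,w_l\,d(z\omega_l)|.$$
Therefore the coefficients of $\rho^{-2}Q^*$ are polynomials in $(c,\eta,1/\sigma)$.

Where $0<\rho\le2$ and $c,\eta$ are bounded, differentiation gives
$$|D\sigma|+|D\eta|+|Dz|+|DI|\le C\rho^{-1-2\varepsilon},\qquad|D^2I|\le C\rho^{-2-4\varepsilon}.\tag{3.1}$$
We may also use $(c,\rho,I)$ as coordinates. Then $|\partial_\rho\eta|\le C\sigma^2/\rho$ and $|\partial_{(c,I)}\eta|\le C\sigma$. So along any curve in this region
$$|y'|+|(Q^*)'|\le C\big(|c'|+|\rho'|+\rho|I'|\big).\tag{3.2}$$
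These constants do not depend on $\vartheta\in[0,1]$, and hence not on $n_1$.

Put $\chi(t)=t(1-t)^2$ and $\varphi=\chi^{1/\alpha}$. By the choice of $\alpha$, we have $\varphi\in W^{1,\bar s}(0,1)$. The *horn* $H$ is the set of $(t,p,c,\rho,m,y,Q)$ with
$$0\le t\le1,\quad0<\rho\le1,\quad0\le m\le\rho,\quad0\le\lambda\le1,\quad|\zeta|=1,\quad|w_i|\le1,\quad Q=Q^*,$$
which obey the following rules. In them $(q,r,\nu)$ is the reading of $(\sigma,z,w)$.

- **(R1)** $\rho\ge\varphi(t)$.
- **(R2)** $|w-\mathbf 1|\le2\pi|\omega||z|+\sigma^{-10}$.
- **(R3)** If the triple is strictly at a gate and $|(p,\lambda)-q|<r$, then $\chi(t)\le\nu^{2K}$.
- **(R4)** If $m>0$, then the triple is at a gate, $|(p,\lambda)-q|\le r$, and $\nu\ge1/2$.

Rule (R2) holds whenever $|b-\mathbf 1|\le\sigma^{-10}$.

Let $F$ be the set defined by $0\le t\le1$, $0\le y_0\le m=\rho\le1$, and the convexity of $Q$. The set $Z=H\cup F$ is semialgebraic. It is closed, because the rules are closed conditions and limits of points of $H$ with $\rho\to0$ belong to $F$. On $Z$ the form $Q$ is convex and nonnegative, and $|\xi|\le1$. On $F$ we have $\xi\le0$.

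We use two facts from real algebraic geometry [14].

(i) A closed semialgebraic set has the form $\bigcup_i\bigcap_l\{h_{il}\ge0\}$, with finitely many polynomials $h_{il}$ [14, Theorem 2.7.2].

(ii) Let $d$ and $P$ be continuous semialgebraic functions on a closed semialgebraic set, and let $d$ vanish wherever $P$ does. Then $|d(X)|^L\le C(1+|X|^2)^{L'}|P(X)|$ for some $C$ and positive integers $L,L'$ [14, Theorem 2.6.6 and Proposition 2.6.2].

Apply (i) to $Z$, and multiply every $h_{il}$ by a small positive multiple of $\rho^2+m^2+|y|^2+|Q|^2$. For $0\le t\le1$ this does not change the set, since the zeros of the factor lie in $F$. Take the multiple so small that the $C^1$ map $(|h_{il}|^{3/2})$ is $1$-Lipschitz on a ball containing the points of $\overline H$ with $(p,c)\in[0,1]^{2k+3}$.

Introduce new variables $u=(u_{il})$, let $x=(p,c,\rho,m,y,Q,u)\in\mathbb R^n$, and put
$$P(t,x)=\sum_{i,l}(u_{il}^4-h_{il}^6)^2+\prod_i\sum_l(u_{il}^2-h_{il}^3)^2.$$
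The zero set $\tilde Z$ of $P$ in $[0,1]\times\mathbb R^n$ consists of the points over $Z$ with $|u_{il}|=|h_{il}|^{3/2}$. For any choice of signs, a curve in $Z$ has a *lift* to $\tilde Z$. All points $(t,(p,c,0))$ belong to $\tilde Z$.

Define the compact set
$$S=\big\{(\bar c,\bar q)\in\mathcal C\times[0,1]^{k+1}:\ \rho_j^2/T_j\le2^{-j}\text{ whenever }\iota_j\text{ touches }\bar q\big\}.$$
Let $(\bar c,\bar q)\in S$, $\bar q=(\bar p,\bar\lambda)$, $|a|=1$ and $j\ge0$. Let $A$ be the set of ranks $i>j$ such that $\iota_i$ touches $\bar q$. The *standard curve of order $j$* is given by
$$p=\bar p,\qquad c=\bar c,\qquad m=0,\qquad I=(\bar\lambda,a,\mathbf 1),\qquad Q=Q^*,$$
$$\rho=\max\Big\{\varphi,\ \sup_{i\in A}\varphi_i\Big\},\qquad\text{where }\varphi_i=2\rho_i\min\{1,2\chi/T_i\}.$$
It is extended by continuity to $t=0$ and $t=1$.

**Lemma 3.1** *The standard curve is locally Lipschitz on $(0,1)$. It satisfies $t|\rho'|\le8$ and, for $s\ge2$,*
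$$\int_0^\tau|\rho'|^s\,dt\le\int_0^\tau|\varphi'|^s\,dt+4^s\sum_{i\in A}\rho_i^sT_i^{1-s}.\tag{3.3}$$
*If $j=0$, it lies in $Z$. If $j\ge1$, it lies in $Z$ whenever $\rho(t)<5^{-K}\rho_j$.*

*Proof* The supremum is locally a finite maximum on $(0,1)$. Inequality (3.3) follows from $|\chi'|\le1$ and $\int_{\{\chi<T_i/2\}}|\chi'|\le T_i$. The bound for $t|\rho'|$ follows from $t|\chi'|\le2\sqrt\chi$ and $T_i\ge\rho_i^2$.

Among the rules, only (R3) needs checking. The curve is tuned to $\bar c$. If the hypothesis of (R3) holds, Lemma 2.1 gives a rank $i>j$ such that $\rho<2\rho_i$ and $\iota_i$ touches $\bar q$. Then $\varphi_i(t)<2\rho_i$, so $\chi(t)<T_i/2\le\nu^{2K}$. □

By (3.2) and (3.3), the lifted standard curves satisfy $t|x'|\le C_1$ and $\int|x'|^2\le C_1$, where $C_1$ depends only on $k$ and $\varepsilon$. Fix $R\ge1$, also depending only on $k$ and $\varepsilon$, such that
$$R\int_0^1\varphi^6\,dt\ge2C_1+2.\tag{3.4}$$
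From now on $C$ denotes constants depending only on $k$ and $\varepsilon$, unless stated otherwise. The number $n_1$ is taken large, and a number $\kappa>0$ small, in terms of these constants.

Put
$$d(t,x)=\operatorname{dist}((t,x),\tilde Z),\qquad\Omega=(1+|x|^2)(1+|v|^2).$$
Call $(t,x,v)$ *near* if $d\le(\kappa^4/\Omega)^M$, and *far* otherwise. By (ii), there are $B>0$ and an integer $N\ge M$ such that
$$BP\,\Omega^{N-1}\ge(\Omega/\kappa^4)^M\qquad\text{at all far points}.\tag{3.5}$$
Our integrand is
$$f(t,x,v)=2|v|^2-R\xi^3+\kappa^{-M}Q(v)+BP(t,x)\,\Omega^N+(t|v|/C_1)^{2N}.\tag{3.6}$$

**Lemma 3.2** *The integrand (3.6) is a regular polynomial, and $f\ge|v|^2-R\xi_+^3$. The function $g=f-|v|^2+8R$ satisfies $g\ge(t|v|/C_1)^{2N}$. Moreover,*
$$g\ge\kappa^{-M}\check Q(v)\ \text{ at near points},\qquad g\ge\tfrac12(\Omega/\kappa^4)^M\ \text{ at far points},\tag{3.7}$$
*where $\check Q$ is the $Q$-coordinate of any point of $\tilde Z$ nearest to $(t,x)$.*

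*Proof* At a near point $|\xi|\le2$, and $\check Q$ is convex and nonnegative. Also $C\kappa^{-M}d|v|^{M-2}\le C\kappa^{3M}\le1$. Hence $\kappa^{-M}(Q-\check Q)(v)$ is at most $|v|^2$ in absolute value, and its Hessian in $v$ has norm at most $1$.

At a far point, the absolute value of $-R\xi^3+\kappa^{-M}Q(v)$ and the norm of its Hessian are at most $C\kappa^{-M}\Omega^M\le\frac12(\Omega/\kappa^4)^M$.

The last two terms of (3.6) are everywhere nonnegative and convex in $v$, and the Hessian of $BP\Omega^N$ is at least $BP\Omega^{N-1}\mathrm{Id}$. Together with (3.5), this gives $f_{vv}\ge3\,\mathrm{Id}$ and all the stated inequalities. □

Write $J=J_f$. We record three consequences of the construction.

- The constant arc $(\bar p,\bar c,0)$ has energy $0$.
- On a lifted standard curve of order $0$ we have $P=0$ and $Q(x')=0$. If $\bar\lambda=1$, then $\xi\ge\varphi^2$, and the energy is at most $-1$ by (3.4).
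- For $\tau>0$, an arc of finite energy belongs to $W^{1,2N}(\tau,1)$. The integral of $f$ over $[\tau,1]$ is continuous on this space, because $f$ has degree $2N$ in $v$.

## 4 Arcs of Negative Energy

In this section $x(\cdot)$ is an arc with $J(x)<0$ and with both ends at $\bar x=(\bar p,\bar c,0)$, where $\bar p\in[0,1]^k$ and $\bar c\in\mathcal C$. We write $\rho(t)$, $d(t)$, $g(t)$, and so on, for values along the arc. By Lemma 3.2,
$$\int_0^1(|x'|^2+g)\,dt\le8R.\tag{4.1}$$
Put
$$\theta=1-\frac1{2M},\qquad\delta=1-\frac{1+3\varepsilon}\alpha-\frac1M.$$
Then $\alpha\theta\ge\alpha\theta^2\ge1+9\varepsilon$ and $6\varepsilon\le\alpha\delta\le7\varepsilon$.

**Lemma 4.1** *If $d(t)\ge\kappa t$ on $(t',t'')$, then $|x(t'')-x(t')|\le C\kappa\,(t'')^\theta$.*

*Proof* At near times in this interval, $|x'|\le\kappa^2(\kappa t)^{-1/(2M)}\le\kappa t^{\theta-1}$. At far times, $|x'|\le\kappa^2(2g)^{1/(2M)}$ by (3.7). Integrate, using Hölder's inequality and (4.1). □

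For $t\in[0,1]$, let $t'$ be the last time in $[0,t]$ with $d(t')\le\kappa t'$. It exists since $d(0)=0$. A point $(\hat t,\hat x)\in\tilde Z$ nearest to $(t',x(t'))$ is called a *shadow* at time $t$, and its coordinates carry hats. By Lemma 4.1,
$$|(\hat t,\hat x)-(t',x(t'))|\le\kappa t',\qquad|\hat x-x(t)|\le C\kappa t^\theta,\qquad d(t)\le Ct^\theta.\tag{4.2}$$

Put $t_*=1/(64R^3)$, and fix $\gamma>0$ with $(3\gamma)^\alpha<t_*^2/8$. An interval $[t_0,t_1]$ is called a *leg* of the arc if
$$\xi(t_1)\ge\frac1{2R},\qquad\text{and}\qquad\rho(t)\ge\gamma t^{1/\alpha},\quad m(t)\le\rho(t)/2\quad\text{on }[t_0,t_1].$$

**Lemma 4.2** a) *If $\xi(t_1)\ge1/(2R)$, then $t_*\le t_1\le1-t_*$, and at time $t_1$ we have*
$$\rho\ge\frac1{8R},\qquad\lambda\ge\frac1{8R},\qquad\sigma\le n_1/4,\qquad m<\rho/2.$$

b) *There is a leg such that either $t_0=0$, or $t_0>0$ and $m(t_0)=\rho(t_0)/2$.*

*Proof* a) The bounds for $t_1$ follow from (4.1). The shadow at $t_1$ has $\hat\xi\ge1/(4R)$. It therefore lies over $H$, with $\hat\rho,\hat\lambda\ge1/(4R)$. Since $n_1$ is large, it is not at a gate, and so $\hat m=0$. Now use (4.2).

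b) If $\xi\le1/(2R)$ throughout, then
$$R\int\xi_+^3\le\tfrac12\int\xi^2\le\tfrac12\int|\xi'|^2\le\int|x'|^2,$$
and $J(x)\ge0$. So there is a time $t_1$ as in a). Let $t_0$ be the last time in $[0,t_1]$ at which $m\ge\rho/2$ or $\rho\le\gamma t^{1/\alpha}$. Then $[t_0,t_1]$ is a leg. We have to exclude the case $t_0>0$, $\rho(t_0)=\gamma t_0^{1/\alpha}$.

In that case let $t_2\in(t_0,t_1)$ be the first time after $t_0$ with $\rho=2\gamma t^{1/\alpha}$. It exists because $2\gamma<1/(8R)$. For $t\in[t_0,t_2]$, no point of $\tilde Z$ is within $\kappa t$ of $(t,x(t))$. Indeed, such a point cannot lie over $F$, since $\rho(t)-m(t)\ge\gamma t/2$. It cannot lie over $H$, since (R1) would give $t\,t_*^2/8\le(3\gamma)^\alpha t$. By Lemma 4.1,
$$\gamma t_2^{1/\alpha}\le\rho(t_2)-\rho(t_0)\le C\kappa t_2^\theta.$$
This is false for small $\kappa$, because $\theta>1/\alpha$. □

**Lemma 4.3** *Let $t>0$ belong to a leg, and put $\sigma_0=\sigma(t)$.*

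a) *The shadow at $t$ lies over $H$. The values of $\sigma,\eta,z,I$ at $\hat x$ and at $x(t)$ differ by at most $C\kappa\sigma_0^{-100}$, and $|(\hat p,\hat c)-(\bar p,\bar c)|\le C\sigma_0^{-100}$.*

b) *For every $\tau\in(0,t]$ in the leg,*
$$|I(t)-I(\tau)|\le C\kappa\,t^\delta\Big(\int_0^t(1+g)\Big)^{1/M}\le C\kappa\sigma_0^{-100}.$$

c) *Let $\sigma_0\ge n_1/2$. Then the leg contains an interval on which $\sigma_0-1\le\sigma\le\sigma_0$ and $\operatorname{Re}\zeta$ takes all values in $[-\frac34,\frac34]$. Moreover, $|b(t)-\mathbf 1|\le C\sigma_0^{-10}$, and the shadow at $t$ is tuned to $\bar c$.*

*Proof* a) On a leg $t\le C\rho^\alpha$, so $|\hat x-x(t)|\le C\kappa\rho^{1+9\varepsilon}$. Also $\rho\le2$ by (4.2). Since $\rho-m\ge\rho/2$, the shadow is not over $F$. Along the segment from $\hat x$ to $x(t)$, the values of $\rho$ are comparable and $c,\eta$ are bounded. So (3.1) applies and bounds the differences by $C\kappa\rho^{7\varepsilon}$. Finally, $|\hat x-\bar x|\le Ct^{1/2}\le C\rho^{1/2}\le C\sigma_0^{-100}$.

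b) At a near time, (4.2) gives
$$d\,\Omega^{1/2}\le\kappa^2d^\theta\le C\kappa\rho^{1+9\varepsilon}.$$
Hence the argument of a) applies to the nearest point of $\tilde Z$ as well. By (3.1) and (3.7),
$$\rho^{1+3\varepsilon}|I'|\le C\check Q(x')^{1/M}+C\rho^{-1-\varepsilon}d\,|x'|\le C\kappa(1+g)^{1/M}.$$
At a far time the same bound follows from $\rho^{1+3\varepsilon}|I'|\le C|x'|$ and (3.7). Thus
$$|I'|\le C\kappa\,t^{-(1+3\varepsilon)/\alpha}(1+g)^{1/M}$$
almost everywhere on the leg. Apply Hölder's inequality, and note that $t^\delta\le C\rho^{6\varepsilon}$.

c) Since $\sigma(t_1)\le n_1/4$, the leg contains an interval which $\sigma$ maps onto $[\sigma_0-1,\sigma_0]$. By a) and b), on this interval $I$ differs from $I(t)$ by at most $C\kappa\sigma_0^{-100}$, and $|a|$ is close to $1$. As $\zeta=a\operatorname{ex}(\sigma)$, the first assertion follows.

At a time of this interval with $\operatorname{Re}\zeta=0$ we have $z=0$ and $b=w$. Rule (R2) for the shadow at that time gives $|b-\mathbf 1|\le C\sigma_0^{-10}$. The same bound then holds at time $t$. By a), the shadow at $t$ satisfies
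$$|\hat w-\operatorname{ex}(\hat z(1,\vartheta,\bar c))|\le|\hat b-\mathbf 1|+C\hat\sigma|\hat c-\bar c|\le C\sigma_0^{-10}\le\hat\sigma^{-8}.\qquad\square$$

We call the arc *singular* if it has a leg with $t_0=0$. By Lemmas 4.2 and 4.3, in this case $b(t)\to\mathbf 1$ and $\lambda(t)\to\bar\lambda\in(0,1]$ as $t\to0$. We call the arc *lateral* if it has a leg with $t_0>0$ and $m(t_0)=\rho(t_0)/2$. In that case let $\bar\lambda\in[0,1]$ be the value of $\lambda$ at the shadow at $t_0$.

In both cases $\bar q=(\bar p,\bar\lambda)$ is called the *label*. Every arc of negative energy is singular or lateral. If several choices of leg or shadow are possible, the statements below hold for each.

**Lemma 4.4** a) *If the arc is singular and belongs to $W^{1,s}$, $2\le s<\infty$, then $\rho_j^sT_j^{1-s}\ge1$ for only finitely many of the instructions covering its label.*

b) *If the arc is lateral, there is a rank $j$, called its entrance, such that $\rho(t_0)\le4\rho_j$, $\nu_j>1/3$, and $\iota_j$ touches the label.*

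*Proof* a) Let $\iota_j$ cover $\bar q$, with $j$ large. By Lemma 4.3 c) with $\sigma_0=2n_j$, there is a time $t\le C\rho_j^\alpha$ in the leg with $2n_j-1\le\sigma\le2n_j$ and $z=n_j$. Its shadow is tuned and, by Lemma 2.1 b), strictly at a gate. Also $|(\hat p,\hat\lambda)-\bar q|\le n_j^{-2}$.

By Lemma 2.1 a), the hypothesis of (R3) holds at the shadow, and $\chi(\hat t)\le2T_j$. Hence the time $t'$ in (4.2) satisfies $t'\le8T_j$ and $\rho(t')\ge\rho_j/C$. By Hölder's inequality,
$$\int_0^{t'}|\rho'|^s\ge\rho(t')^s(t')^{1-s}\ge C^{-s}\rho_j^sT_j^{1-s}.$$
The left side tends to $0$ as $j\to\infty$.

b) The shadow at $t_0$ lies over $H$ and has $\hat m>0$. By (R4) it is at a gate. Thus $\sigma(t_0)\ge n_1/2$, and the shadow is tuned. Lemma 2.1 a) and (R4) give a rank $j$ with $\hat\rho<2\rho_j$, $\nu_j\ge\frac12-n_j^{-2}$ and $|\bar q-q_j|\le r_j+3n_j^{-2}<2r_j$. □

We next show that the beginning of a singular arc can be replaced by a standard curve at little cost.

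**Lemma 4.5** *Let $x$ be singular, with code $\bar c$ and label $\bar q$, and let $J(x)<e<0$. For every $(\tilde c,\tilde q)\in S$ sufficiently close to $(\bar c,\bar q)$, there is a singular arc $\tilde x$ with code $\tilde c$, label $\tilde q$ and $J(\tilde x)<e$. Near $t=0$ it is a lifted standard curve lying in $\tilde Z$.*

*Proof* Here constants may depend on $f$ and $x$, and $o(\cdot)$ refers to $j\to\infty$. Take the shadow $(\hat t,\hat x)$ at $t=\rho_j^3$, and let $\tau=t'$ as in (4.2). It is also a shadow at time $\tau$. For large $j$ we have $\frac\gamma2t^{1/\alpha}\le\rho(\tau)\le C\tau^{1/2}$, whence
$$\rho_j^6\le\tau\le\rho_j^3.\tag{4.3}$$
Since $|\hat x-x(\tau)|\le\kappa\tau$, estimate (3.1) gives $|\hat I-I(\tau)|\le C\tau^{8\varepsilon/\alpha}=o(\tau^\delta)$. Using $x'\in L^2$ and Lemma 4.3 b), we obtain
$$|\hat x-\bar x|=o(\tau^{1/2}),\qquad|(\hat\lambda,\hat b)-(\bar\lambda,\mathbf 1)|=o(\tau^\delta).\tag{4.4}$$
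Also $\hat\rho\ge\varphi(\hat t)\ge\varphi(3\tau/4)$ by (R1).

Let $(\tilde c,\tilde q)\in S$, with $\tilde q=(\tilde p,\tilde\lambda)$, be within $\tau$ of $(\bar c,\bar q)$. On $[0,3\tau/4]$ define a curve with $m=0$, $a=\hat a$ and $Q=Q^*$ as follows.

1. On $[0,\tau/4]$, take the standard curve of order $j$ for $(\tilde c,\tilde q)$.
2. On $[\tau/4,\tau/2]$, take $\rho=\varphi$, and let $(p,c,\lambda,b)$ pass affinely from $(\tilde p,\tilde c,\tilde\lambda,\mathbf 1)$ to $(\hat p,\hat c,\hat\lambda,\hat b)$.
3. On $[\tau/2,3\tau/4]$, keep $(p,c,I)$ fixed, and let $\rho-\varphi$ pass affinely from $0$ to $\hat\rho-\varphi(3\tau/4)$.

By (4.3), on the second and third pieces
$$2\rho_{j+1}<\varphi(\tau/4)\le\rho\le\tau^{1/2}<5^{-K}\rho_j.\tag{4.5}$$
In particular, the first piece ends with $\rho=\varphi(\tau/4)$, and it lies in $Z$ by Lemma 3.1.

On the other two pieces, (4.4) gives $|b-\mathbf 1|+|c-\bar c|\le C\sigma^{-100}$. So (R2) holds there, and the curve is tuned to $\bar c$. By (4.5) and Lemma 2.1 a), it is never at a gate on these pieces. Hence it lies in $Z$, and (R4) shows that $\hat m=0$.

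Lift the curve with the signs of $\hat u$. At time $3\tau/4$ the lift is within $C\tau$ of $\hat x$, and hence of $x(\tau)$. Join it to $x(\tau)$ affinely on $[3\tau/4,\tau]$. On $[\tau,1]$ put
$$\tilde x(t)=x(t)+\frac{t-\tau}{1-\tau}\,(\tilde p-\bar p,\tilde c-\bar c,0).$$

We estimate the energy on $[0,\tau]$, uniformly in $(\tilde c,\tilde q)$. The first piece contributes $o(1)$, by (3.3) and the definition of $S$. On the second and third pieces $P=0$, and $|\tilde x'|=o(\tau^{-1/2})$ by (3.2) and (4.4). The term $Q(\tilde x')$ vanishes on the third piece. On the second it is at most
$$\big(\tau^{(1+3\varepsilon)/\alpha}\,o(\tau^{\delta-1})\big)^M=o(1/\tau).$$
The affine junction has bounded speed. So the energy on $[0,\tau]$ is $o(1)$.

Fix $j$ large, and then take $(\tilde c,\tilde q)$ close enough to $(\bar c,\bar q)$. Continuity of the energy on $W^{1,2N}(\tau,1)$ gives $J(\tilde x)<e$.

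The leg $[0,t_1]$ of $x$ is also a leg of $\tilde x$. Indeed, $\rho\ge\varphi$ and $m=0$ on $[0,3\tau/4]$. Both ends of the junction satisfy $\rho\ge\gamma\tau^{1/\alpha}$ and $m\le\rho/2$. On $[\tau,1]$ the coordinates $\rho,m,y$ are unchanged. □

The following theorem contains all that will be needed about $f$. We use Tonelli's theorem: for a regular polynomial, $J_f$ is sequentially weakly lower semicontinuous on $W^{1,2}$.

**Theorem 4.6** *There are a continuous function $U:\mathcal C\times[0,1]^{k+1}\to[-8R,0]$, with*
$$U(\bar c,\bar p,0)=0,\qquad U(\bar c,\bar p,1)\le-1,$$
*and numbers $\Delta_j\to0$ with the following properties. Here $\bar q=(\bar p,\bar\lambda)$ and $\bar x=(\bar p,\bar c,0)$.*

a) *A singular arc with code $\bar c$ and label $\bar q$ has $J\ge U(\bar c,\bar q)$. A lateral one with entrance $j$ has $J\ge U(\bar c,\bar q)-\Delta_j$.*

b) *Let $(\bar c,\bar q)\in S$ and $2\le s\le\bar s$. If the sum of $\rho_j^sT_j^{1-s}$ over the instructions touching $\bar q$ is finite, then $V_f(\bar x,s)\le U(\bar c,\bar q)$.*

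c) *If $(\bar c,\bar q)\in S$ and infinitely many instructions with $\nu_j=1$ cover $\bar q$, then $V_f(\bar x,\infty)\le U(\bar c,\bar q)$.*

*Proof* Let $\Phi(\bar c,\bar q)$ be the infimum of $J$ over the singular arcs with this code and label, and put $\Phi=0$ if there are none. Then $-8R\le\Phi\le0$, and $\Phi=0$ for $\bar\lambda=0$. For $\bar\lambda=1$ the lifted standard curves of order $0$ are singular arcs, so $\Phi\le-1$ on $S\cap\{\bar\lambda=1\}$. By Lemma 4.5, the restriction of $\Phi$ to $S$ is upper semicontinuous.

Consider arcs $x_i$ whose codes and labels converge to $(\bar c,\bar q)$. Suppose that they are all singular, or all lateral with entrances tending to infinity. We claim that
$$\liminf J(x_i)\ge\Phi(\bar c,\bar q).\tag{4.6}$$
We may assume that $J(x_i)$ converges to a negative number, and that $x_i\to x$ uniformly and weakly in $W^{1,2}$. Then $J(x)\le\lim J(x_i)<0$. The left ends of the legs tend to $0$, by Lemma 4.4 b) in the lateral case. Along a subsequence the right ends tend to some $t_1\ge t_*$, so $[0,t_1]$ is a leg of $x$. Passing to the limit in Lemma 4.3 a), b) gives $|\lambda(t)-\bar\lambda|\le C\sigma(t)^{-100}$ for $0<t<t_1$. Hence $x$ is singular with label $\bar q$, which proves (4.6). In particular, $\Phi$ is lower semicontinuous.

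Let $\Phi^-$ equal $\Phi$ on $S\cup\{\bar\lambda=0\}$ and $-8R$ elsewhere. Let $\Phi^+$ equal $\min(\Phi,-1)$ on $\{\bar\lambda=1\}$ and $\Phi$ elsewhere. Then $\Phi^-\le\Phi^+$, the function $\Phi^-$ is upper semicontinuous, and $\Phi^+$ is lower semicontinuous. By Hahn's insertion theorem (see [15]), on a metric space there is a continuous function $U$ between two such functions. It has the required values at $\bar\lambda=0$ and $\bar\lambda=1$. Moreover, $U\le\Phi$ everywhere and $U=\Phi$ on $S$.

a) The first assertion is the inequality $U\le\Phi$. Let $\Delta_j$ be the supremum of $(U-J)_+$ over all lateral arcs with entrance $j$, and $0$ if there are none. By compactness and (4.6), $\Delta_j\to0$.

In b) and c), the constant arc settles the case $U(\bar c,\bar q)=0$. Otherwise let $U(\bar c,\bar q)<e<0$. Lemma 4.5, with the code and label unchanged, gives an arc of energy less than $e$ which is a lifted standard curve on some interval $[0,\tau_0]$. By approximation in $W^{1,2N}(\tau_0,1)$, we may make it Lipschitz on $[\tau_0,1]$.

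b) This arc belongs to $W^{1,s}$ by (3.3).

c) Let $\iota_j$ cover $\bar q$, with $\nu_j=1$ and $j$ large. At some time $t_j<\tau_0$ the standard curve has $2n_j-1\le\sigma\le2n_j$ and $z=n_j$. By Lemma 2.1, the conclusion of (R4) holds at this state. Let $(\rho,0,y,Q)$ be its coordinates $(\rho,m,y,Q)$. Replace the curve on $[0,t_j]$ by the polygon
$$(0,0,0,0)\to(\rho,\rho,y,0)\to(\rho,\rho,y,Q)\to(\rho,0,y,Q),$$
spending time $t_j/3$ on each side, and lift it with the same signs.

The first two sides lie in $F$. The third lies in $H$, because $\chi$ increases on $[0,t_j]$. On each side, either the form $Q$ or the velocity of $(c,\rho,y)$ vanishes. The speed is at most $C(1+\rho/t_j)$, with $C$ depending on $f$. So the energy of the polygon is at most
$$C(t_j+\rho^2/t_j)\le C\Big(t_j+\int_0^{t_j}|\rho'|^2\Big),$$
where the integral is taken along the standard curve. This tends to $0$, as does the energy of the part removed. For large $j$ we obtain a Lipschitz arc of energy less than $e$. □

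## 5 Characterization of Value Functions and the Lavrentiev Phenomenon

We first verify that the conditions of Section 1 are necessary.

**Lemma 5.1** *For any regular polynomial $f$ and $k\le n$, the function $W(p,s)=V_f((p,0),s)$ is finite and satisfies* (V1)–(V3).

*Proof* Finiteness and monotonicity are clear, and arcs of finite energy belong to $W^{1,2}$. If $s<\infty$ is at least the degree of $f$ in $v$, then $J_f$ is continuous on $W^{1,s}$, and the Lipschitz arcs are dense among the arcs with given ends. This proves (V1).

Lower semicontinuity of $W(\cdot,1)$ follows from coercivity and Tonelli's theorem. The function $W(\cdot,\infty)$ is the infimum of the continuous functions $p\mapsto J_f((p,0)+x(\cdot))$ over Lipschitz arcs $x$ with zero ends. This proves (V2).

Let $\mathcal W_i$ be the set of pairs $(p,s)$ admitting an arc with $\|x'\|_{L^s}\le i$ and $J_f(x)\le e-1/i$. The norm $\|x'\|_{L^s}$ is nondecreasing and left continuous in $s$, and weakly lower semicontinuous in $x\in W^{1,2}$. By coercivity and Tonelli's theorem, $\mathcal W_i$ is closed. Since $\{W<e\}=\bigcup_i\mathcal W_i$, (V3) follows. □

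**Theorem 5.2** *For every $k\ge1$ and $\bar s\in(2,\infty)$, there are an integer $n$ and a regular polynomial $f$ with the following property. For every function $W:[0,1]^k\times[1,\infty]\to[-1,0]$ satisfying* (V1)–(V3) *with this $\bar s$, there is $\bar c\in[0,1]^{k+3}$ such that*
$$V_f((p,\bar c,0),s)=W(p,s)\qquad\text{for all }p\in[0,1]^k,\ 1\le s\le\infty.$$
*Moreover, for these data the infimum over $W^{1,s}$ is not attained if $s>2$ and $W(p,s)<0$.*

*Proof* Take the integrand (3.6) and the function $U$ of Theorem 4.6. Let $Y=[0,1]^k\times[-8R,0]$, with points $(p,e)$, and put $\Pi(c,p,\lambda)=(p,U(c,p,\lambda))$. We list countably many tasks for Lemma 2.3.

*Tasks of the first kind.* The set $O=\{e<W(p,1)\}$ is open in $Y$. Let $D$ run through an increasing sequence of compact sets with union $O$. Prescribe $\nu_j=1/n_j$, so that $\rho_j^2/T_j=1$.

*Tasks of the second kind.* Let $D$ run through an increasing sequence of compact sets whose union is the open set $\{e>W(p,\infty)\}$. For each $D$ choose $\Delta>0$ with
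$$D\subset O=\{e>W(p,\infty)+\Delta\}.$$
Prescribe $\nu_j=1$, and place the block so late that $\Delta_j\le\Delta$ on it.

*Tasks of the third kind.* The set $\mathcal E=\{(p,e,s)\in Y\times[2,\bar s]:e>W(p,s)\}$ is the union, over rational $e'$, of the sets $\{W<e'\le e\}$. By (V1) and (V3), Lemma 2.2 applies to it. For each quadruple $(D,O,s^-,s^+)$, let $\nu_j$ be $n_j^{-s^+/(2s^+-2)}$ rounded down to a multiple of $n_j^{-2}$. Then $n_j^{-1}\le\nu_j<1/3$, and for large $j$
$$\rho_j^{(s^+-s)/(s^+-1)}\le\rho_j^sT_j^{1-s}\le2^{s-1}\rho_j^{(s^+-s)/(s^+-1)}.$$
Place the block so late that on it
$$\rho_j^sT_j^{1-s}\ge1\quad\text{for }s\ge s^+,\qquad\rho_j^sT_j^{1-s}\le2^{-j}\quad\text{for }2\le s\le s^-.\tag{5.1}$$

Arrange all tasks in one sequence and carry them out successively by Lemma 2.3. This defines the code $\bar c$. Fix $p$, and write $V(s)=V_f((p,\bar c,0),s)$.

*Lower bound.* Let $2\le s\le\bar s$, and let $x\in W^{1,s}$ be an admissible arc with $J(x)<0$. Let $q$ be its label, and put $e=U(\bar c,q)$.

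Suppose that $x$ is lateral, with entrance $j$. Since $\nu_j>1/3$, the instruction $\iota_j$ belongs to a task of the second kind. It touches $q$, so
$$J(x)\ge e-\Delta_j>W(p,\infty)\ge W(p,s).$$

Suppose that $x$ is singular, so that $J(x)\ge e$. If $e<W(p,2)$, infinitely many instructions of the first kind cover $q$. This contradicts Lemma 4.4 a) with exponent $2$. If $s>2$ and $e\le W(p,s)$, then by Lemma 2.2 a) and (5.1), infinitely many instructions with $\rho_j^sT_j^{1-s}\ge1$ cover $q$. This again contradicts Lemma 4.4 a).

Thus every admissible arc of negative energy in $W^{1,s}$ has $J(x)\ge W(p,s)$, with strict inequality if $s>2$. Since $W\le0$, we obtain $V(s)\ge W(p,s)$.

*Upper bound.* Let $s\in[2,\bar s]\cup\{\infty\}$. If $W(p,s)=0$, use the constant arc. Otherwise let $W(p,s)<e<0$. By the intermediate value theorem, there is $q=(p,\lambda)$ with $U(\bar c,q)=e$.

No instruction of the first kind touches $q$. All other instructions, including the idle ones, satisfy $\rho_j^2/T_j\le2^{-j}$. Hence $(\bar c,q)\in S$.

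Let $s$ be finite. We check that the sum in Theorem 4.6 b) converges. For $s=2$ this has just been shown. For $s>2$, the idle instructions and those of the second kind have $T_j\ge4^{-2K}$, so their contribution is finite. By Lemma 2.2 b) and (5.1), all but finitely many instructions of the third kind touching $q$ contribute at most $2^{-j}$. Therefore $V(s)\le e$.

If $s=\infty$, infinitely many instructions of the second kind cover $q$, and $V(\infty)\le e$ by Theorem 4.6 c). In both cases, letting $e\downarrow W(p,s)$ gives $V(s)\le W(p,s)$.

It remains to observe that $V$ is constant on $[1,2]$, and that for $s\ge\bar s$
$$W(p,\infty)=W(p,\bar s)\le V(\bar s)\le V(s)\le V(\infty)\le W(p,\infty).$$
Nonattainment follows from the strict inequality in the lower bound, applied with the exponent $\min(s,\bar s)$. □

**Theorem 5.3** *A function $W:[0,1]^k\times[1,\infty]\to\mathbb R$ has the form $W(p,s)=V_f((p,0),s)$, for some $n\ge k$ and some regular polynomial $f$, if and only if it satisfies* (V1)–(V3). *In that case $f$ can be chosen so that none of these infima with $s>2$ is attained.*

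*Proof* Necessity is Lemma 5.1. Conversely, by (V1) and (V2) the function $W$ is bounded. Write $W=\Lambda W_0+e_0$, with $\Lambda>0$ and $-1\le W_0<0$. Let $f_0$ and $\bar c$ be given by Theorem 5.2 for $W_0$, and take
$$f(t,x,v)=\Lambda f_0(t,x+(0,\bar c,0),v)+e_0.\qquad\square$$

In the corollaries, problem (P) is taken with $\bar x=(p,0)$, $p\in[0,1]^k$, and $n$ is not restricted.

**Corollary 5.4** *The Lavrentiev gaps of regular polynomial problems, as functions of $p$, are exactly the nonnegative upper semicontinuous real functions. The sets of $p$ for which LP occurs are exactly the $F_\sigma$ subsets of $[0,1]^k$.*

*Proof* By (V2), a gap $\Gamma$ is upper semicontinuous, and so $\{\Gamma>0\}$ is of type $F_\sigma$. Conversely, given $\Gamma$, apply Theorem 5.3 with $W=-\Gamma(p)$ for $s\le2$ and $W=0$ for $s>2$. Given closed sets $D_i$, the function $\Gamma=\sup_ii^{-1}1_{D_i}$ is upper semicontinuous and is positive exactly on $\bigcup_iD_i$. □

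For example, there is a regular polynomial problem in which LP occurs exactly for the rational $p\in[0,1]$.

**Corollary 5.5** *A real function on $[1,\infty]$ equals $V_f(0,\cdot)$ for some regular polynomial $f$ if and only if it is nondecreasing, constant on $[1,2]$, and constant in a neighbourhood of $\infty$.*

*Proof* For a monotone function of $s$ alone, (V2) and (V3) hold automatically. □

Thus the infimum may follow a Cantor function of $s$, or jump at every rational exponent in $(2,3)$.

**Corollary 5.6** *For every continuous function $G$ on $[0,1]^k$ there is a regular polynomial problem such that, for every $p$, the minimum equals $G(p)$, LP does not occur, and no minimizing sequence has uniformly bounded derivatives.*

*Proof* Apply Theorem 5.3 with $W(p,s)=G(p)$. By Tonelli's theorem, a minimizing sequence with uniformly bounded derivatives would have a subsequence converging to a Lipschitz minimizer. There is no such minimizer. □
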